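\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{setting}[theorem]{Setting}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fy}{\mathfrak y}
\newcommand{\fM}{\mathfrak M}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{Divergence of the expected risk for stochastic gradient descent\\
in the training of deep neural networks with ReLU activation\\
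and Gaussian initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa proved that stochastic gradient descent (SGD) drives the expected risk of a deep ReLU network to zero if the target function is constant and the learning rates are non-summable and small in terms of the norm of the initial value. This hypothesis excludes Gaussian initial values. We show that it cannot be removed. Consider a network with $L$ affine layers and scalar output, and let $q=2L-1$. For Gaussian initial values we prove that the expected risk after $n$ steps equals $\exp(Lq^n(n\log q+O(1)))$. This holds for every bounded target function, every input density which is bounded below on some ball, every batch size of at least four, and all constant or polynomially decaying learning rates in $(0,1]$, however small. It suffices that each hidden layer has two neurons and that the last one has three. For $L\ge3$ these widths are also necessary for this rate of growth. For constant targets and initial values of norm at most $r$, we deduce that the critical learning rate has exact order $r^{-(2L-2)}$. The known sufficient condition is therefore optimal up to a constant factor.
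\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are commonly trained by stochastic gradient descent (SGD) from a normally distributed initial value, with learning rates that are fixed in advance. The gradient of the risk grows superlinearly in the parameters, so it is not clear that this procedure is stable in the mean. We study this question for ANNs with the rectified linear unit (ReLU) activation.

Convergence of the risk to zero at every width is known for \emph{constant target functions}. For shallow ANNs see \cite{CJRR,JR}. For deep ANNs with $L$ affine layers, Hutzenthaler et al.\ \cite[Theorem~5.11]{HJPRS} prove that the SGD process is bounded and that its risk tends to zero, almost surely and in expectation. They assume that the learning rates $\gamma_n$ are not summable and satisfy a condition of the form
\begin{equation}\label{eq:small}
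\textstyle\sup_n\gamma_n\,(1+\norm{\Theta_0})^{2L-2}\le c\qquad\text{almost surely.}
\end{equation}
This forces the initial value $\Theta_0$ to be bounded. The simulations in \cite[Section~6]{HJPRS} use Gaussian initial values, and they suggest that the expected risk tends to zero in that case too.

There are also \emph{non-convergence results} for SGD with ReLU activation; see, for example, \cite{CJR,DHJ,DJR,LSSK}. They rest on inactive neurons, which keep the risk above its infimum. This is no obstruction for a constant target, since the output bias alone can fit it. Divergence of the parameters along gradient flows, with bounded risk, is established in \cite{GJL}. For the effect of \emph{large learning rates} on shallow models, including spikes of the loss, see \cite{GH,LBDSG}.

Closest in method are the \emph{divergence results for Euler's method} for stochastic differential equations with superlinear coefficients, due to Mattingly, Stuart, and Higham \cite[Lemma~6.3]{MSH} and to Hutzenthaler, Jentzen, and Kloeden \cite{HJK}. From \cite{HJK} we take the principle that doubly exponential growth on a rare event dominates an expectation. That result has motivated tamed algorithms for the training of ANNs \cite{LLRS}. It requires, however, a coefficient which is large whenever the state is large, and the gradient of a ReLU network does not have this property. A large step tends to switch neurons off, and only the output bias moves once the last hidden layer is off. Thus dying neurons might stabilize SGD, in particular in deep ANNs, where all later layers have non-negative inputs. We show that they do not.

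We now explain the objects in our main results. The number $L\ge2$ counts the affine layers, and $\ell_0,\dots,\ell_L$ are the numbers of neurons, with $\ell_L=1$. We write $\bar x=(1,x)^\top\in\R^{\ell_0+1}$ and include the first bias vector in the first weight matrix. A parameter vector is thus
\[
\theta=(W_1,\dots,W_L,\fb_2,\dots,\fb_L)\in\R^\fd,
\]
where $W_1\in\R^{\ell_1\times(\ell_0+1)}$, and $W_k\in\R^{\ell_k\times\ell_{k-1}}$, $\fb_k\in\R^{\ell_k}$ for $k\ge2$. The preactivations $z_k=z_k(\theta,x)$, the activations $h_k$, and the \emph{realization function} are
\begin{equation}\label{eq:net}
z_1=W_1\bar x,\qquad h_k=\max\{z_k,0\},\qquad z_{k+1}=W_{k+1}h_k+\fb_{k+1},\qquad \cN^\theta(x)=z_L.
\end{equation}
The data $(X^{n,m},Y^{n,m})$ are independent copies of a random variable $(X,Y)$ with values in $[a,b]^{\ell_0}\times[-\fy,\fy]$, and they are independent of $\Theta_0$. The \emph{risk} is $\cL(\theta)=\E[(\cN^\theta(X)-Y)^2]$. By $G(\theta,x,y)$ we denote the gradient of $(\cN^\theta(x)-y)^2$ in $\theta$, computed by the chain rule with $\mathbf 1_{(0,\infty)}$ as the derivative of the ReLU. This is the generalized gradient of \cite[Proposition~5.2]{HJPRS}. The \emph{SGD process} with batch sizes $M_n\in\N$ and learning rates $\gamma_n\in(0,1]$ is
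\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n-\frac{\gamma_n}{M_n}\sum_{m=1}^{M_n}G(\Theta_n,X^{n,m},Y^{n,m}).
\end{equation}
We write $\E_\theta$ for the expectation when $\Theta_0=\theta$. Gaussian always means normally distributed with an invertible covariance matrix. The relevant condition on the architecture is
\begin{equation}\label{eq:wide}
\ell_1,\dots,\ell_{L-2}\ge2\qquad\text{and}\qquad\ell_{L-1}\ge3.
\end{equation}

\begin{theorem}\label{thm:main}
Let $L\ge2$, $q=2L-1$, and $M_n=M\ge4$. Assume that $X$ has a density which is bounded away from zero on some ball, that $\Theta_0$ is Gaussian, and that $\sum_{n}q^{-n}|\log\gamma_n|<\infty$.
\begin{enumerate}[(i)]
\item If \eqref{eq:wide} holds, then there exists $C\in[1,\infty)$ such that for all $n\ge C$
\begin{equation}\label{eq:main}
(q^n/C)^{Lq^n}\le\E[\cL(\Theta_n)]\le(Cq^n)^{Lq^n}.
\end{equation}
\item If \eqref{eq:wide} fails, and if $L\ge3$ or $a\ge0$, then there exist $p\in(1,q)$ and $C\in[1,\infty)$ such that $\E[\cL(\Theta_n)]\le\exp(Cp^n)$ for all $n$.
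\end{enumerate}
\end{theorem}

The condition on $(\gamma_n)$ admits constant learning rates as well as polynomial and exponential decay. In case (i) we also show that the expected risk is unbounded for every non-increasing, non-summable sequence of learning rates, and that the batch sizes may grow exponentially (Corollary~\ref{cor:gauss}).

Both examples in \cite[Section~6]{HJPRS} fall under case (i). They use the architectures $(1,7,1)$ and $(1,3,7,1)$, uniform inputs on $[0,1]$, the target $1$, the batch size $100$, and the learning rate $1/2000$. The expected risk, whose estimates decrease there to below $10^{-8}$, therefore tends to infinity. The computed values come from a single trajectory and do not see the rare events responsible for \eqref{eq:main}.

Our second result shows that \eqref{eq:small} is optimal up to the value of $c$. Its first item is due to \cite{HJPRS}.

\begin{theorem}\label{thm:sharp}
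Let $L\ge2$ and $M_n=M\ge4$, assume \eqref{eq:wide}, let $X$ be as in Theorem~\ref{thm:main}, and let $Y$ be constant. Then there exists $C\in[1,\infty)$ such that the following holds for all $r\ge1$ and all constant learning rates $\gamma_n=\gamma\in(0,1]$.
\begin{enumerate}[(i)]
\item If $\gamma r^{2L-2}\le1/C$, then $\lim_{n\to\infty}\E_\theta[\cL(\Theta_n)]=0$ whenever $\norm\theta\le r$.
\item If $\gamma r^{2L-2}\ge C$, then there is a non-empty open set of $\theta$ with $\norm\theta\le r$ on which $\E_\theta[\cL(\Theta_n)]\ge\exp((2L-1)^n)$ for all $n\in\N$.
\end{enumerate}
\end{theorem}

The main task in both proofs is to keep all layers alive through arbitrarily many huge steps. We place two samples close to a zero of the realization function, one on each side. Their gradients nearly cancel. What remains is the gradient that the same activation pattern would produce at a \emph{virtual input}, which need not lie in the cone spanned by the vectors $\bar x$. Three neurons in the last hidden layer provide two zeros with different activation patterns. The two virtual inputs then determine a single $2\times2$ matrix which governs all earlier layers at once, and we choose this matrix so that the new network has two such zeros again. The construction loses precision, since a margin $\eps$ becomes $\eps^2$ in each step. The norm of the parameters is raised to the power $q\ge3$, however, and this outweighs the loss.

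Some cases remain open. We do not treat the batch sizes $2$ and $3$, and in case (ii) of Theorem~\ref{thm:main} we do not decide whether the expected risk diverges at a slower rate. Proposition~\ref{prop:path} shows that the almost sure conclusions of \cite{HJPRS} can also fail without \eqref{eq:small} when $L=2$. We do not know whether they can fail when $L\ge3$.

Section~\ref{sec:grad} isolates the leading part of the gradient and proves the upper bound in \eqref{eq:main}. Section~\ref{sec:cones} contains the construction just described. In Section~\ref{sec:div} we iterate it and obtain Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:sharp}. Theorem~\ref{thm:main}(ii) is a special case of Theorem~\ref{thm:narrow} in Section~\ref{sec:narrow}.

\section{Properties of the generalized gradients of deep ANNs}\label{sec:grad}

For large parameters, the labels and the biases $\fb_2,\dots,\fb_L$ contribute only terms of lower order. Lemma~\ref{lem:lead} makes this precise, and Proposition~\ref{prop:upper} derives the general upper bound for the expected risk.

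\subsection{Mathematical framework for SGD processes}

\begin{setting}\label{set:sgd}
Let $L\ge2$, $q=2L-1$, $\ell_0,\dots,\ell_{L-1}\in\N$, $\ell_L=1$, $a<b$, and $\fy\in[0,\infty)$. Let the data, the functions $z_k,h_k,\cN,\cL,G$, and the process $\Theta$ be as in \eqref{eq:net}--\eqref{eq:sgd}, and put $h_0=\bar x$. Let $\theta^\circ$ arise from $\theta$ by setting $\fb_2,\dots,\fb_L$ to zero.

A \emph{pattern} is a tuple $D=(D_1,\dots,D_{L-1})$ of diagonal matrices $D_k\in\{0,1\}^{\ell_k\times\ell_k}$. Let $D(\theta,x)$ be the pattern whose ones mark the strictly positive entries of the vectors $z_k(\theta,x)$. Let $\cN_D(\theta,x)$ be the polynomial obtained from \eqref{eq:net} on replacing $h_k$ by $D_kz_k$, and let
\[
H_D(\theta,x)=W_LD_{L-1}W_{L-1}\cdots D_1W_1\bar x.
\]
Thus $G(\theta,x,y)=2(\cN_D(\theta,x)-y)\nabla_\theta\cN_D(\theta,x)$ with $D=D(\theta,x)$.
\end{setting}

\subsection{Leading order terms of the generalized gradients}

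\begin{lemma}\label{lem:lead}
Assume Setting~\ref{set:sgd}. There exists $C$ such that for all $\theta\in\R^\fd$, $R\ge1$, $x,x'\in[a,b]^{\ell_0}$, $|y|\le\fy$, and $k\in\{1,\dots,L\}$, and for $D=D(R\theta,x)$, we have
\begin{enumerate}[(i)]
\item $\norm{G(\theta,x,y)}\le C(1+\norm\theta)^q$ and $\cL(\theta)\le C(1+\norm\theta)^{2L}$,
\item $\norm{R^{-k}z_k(R\theta,x)-z_k(\theta^\circ,x')}\le C(1+\norm\theta)^k(R^{-1}+\norm{x-x'})$, and
\item $\norm{R^{-q}G(R\theta,x,y)-2(H_D\nabla_\theta H_D)(\theta,x')}\le C(1+\norm\theta)^q(R^{-1}+\norm{x-x'})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
As a polynomial in $\theta$, the function $H_D$ is homogeneous of degree $L$, and $\cN_D-H_D$ has degree at most $L-1$. Hence $2(\cN_D-y)\nabla_\theta\cN_D$ is the sum of the homogeneous part $2H_D\nabla_\theta H_D$ of degree $q$ and of terms of lower degree. All coefficients are polynomials in $(x,y)$, and there are finitely many patterns. This gives (i) and (iii).

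By positive homogeneity, $R^{-k}z_k(R\theta,x)$ is the $k$-th preactivation of the network with weights $W_j$ and biases $R^{1-j}\fb_j$, $j\ge2$. Since the ReLU is $1$-Lipschitz, (ii) follows by induction on $k$.
\end{proof}

\subsection{Upper estimates for the expected risk}

\begin{prop}\label{prop:upper}
Assume Setting~\ref{set:sgd} and let $\Theta_0$ be Gaussian. Then there exists $C$ such that $\E[\cL(\Theta_n)]\le(Cq^n)^{Lq^n}$ for all $n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:lead}(i) there is $C_0\ge1$ such that $Z_n=C_0(1+\norm{\Theta_n})$ satisfies $Z_{n+1}\le Z_n^q$ and $\cL(\Theta_n)\le Z_n^{2L}$. Thus $\cL(\Theta_n)\le Z_0^{2Lq^n}$. It remains to apply the Gaussian moment bound
\begin{equation}\label{eq:moments}
\E[(1+\norm{\Theta_0})^p]\le(Cp)^{p/2},\qquad p\ge1,
\end{equation}
with $p=2Lq^n$.
\end{proof}

\section{Invariant families of cones for SGD steps}\label{sec:cones}

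In this section we work with the smallest architecture allowed by \eqref{eq:wide}. We define open cones $\cU_\eps\subseteq\R^\fd$ and prove in Proposition~\ref{prop:step} that suitable batches carry every large element of $\cU_\eps$ to a much larger element of $\cU_{\eps^2}$. The proof uses the two zeros found in Lemma~\ref{lem:zeros} and the virtual inputs constructed in Proposition~\ref{prop:ideal}.

\subsection{Mathematical framework for the cones}

\begin{setting}\label{set:cone}
Assume Setting~\ref{set:sgd} with $\ell_1=\dots=\ell_{L-2}=2$ and $\ell_{L-1}=3$. Let $S\subseteq[a,b]^{\ell_0}$ be a line segment of positive length with midpoint $x_*$. Let the columns of $U\in\R^{(\ell_0+1)\times2}$ be an orthonormal basis of the span of $\{\bar x\colon x\in S\}$, the first being $\bar x_*/\norm{\bar x_*}$. For $t$ in a sufficiently small compact neighborhood of $0$ define $x(t)\in S$ and the smooth function $\rho(t)>0$ by
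\[
\bar x(t)=\rho(t)\,U(1,t)^\top.
\]
For $\theta\in\R^\fd$ put $A_1=W_1U$, $A_k=W_k$ for $2\le k\le L-1$, and $(v_1,v_2,v_3)=W_L$. Let $\Pi_0=I_2$ and $\Pi_k=A_k\cdots A_1$. For $1\le k\le L-1$ denote the $i$-th row of $\Pi_k$ by $(\beta_{k,i},\alpha_{k,i})$, and put $\kappa_{k,i}=|\beta_{k,i}/\alpha_{k,i}|$ if $\alpha_{k,i}\ne0$. In the last hidden layer we omit the index $k=L-1$, and we write
\[
\pi_i=(\beta_i,\alpha_i)^\top,\qquad w_i=|v_i\alpha_i|,\qquad R(\theta)=w_1^{1/L}.
\]
For $\eps\in(0,1)$ let $\cU_\eps$ be the set of all $\theta$ which satisfy the following, with $R=R(\theta)$:
\begin{enumerate}[(a)]
\item $\beta_{k,1},\beta_{k,2}>0$ and $\alpha_{k,1}\alpha_{k,2}<0$ for $1\le k\le L-2$, and
\[
\beta_1,\beta_2<0<\beta_3,\qquad\alpha_1\alpha_2<0<\alpha_2\alpha_3,\qquad v_1v_3<0<v_1v_2;
\]
\item $\eps R^k<|\alpha_{k,i}|<\eps^{-1}R^k$ and $\eps^{k+1/4}<\kappa_{k,i}<\eps^{k-1/4}$ for $1\le k\le L-1$ and all $i$;
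\item $\kappa_3>2\kappa_1$, $w_1>2w_2$, $w_2>2w_3$, and $w_3>\eps^{1/8}w_1$;
\item $\norm\theta<\eps^{-L-1}R$.
\end{enumerate}
Call $\theta$ \emph{reduced} if $\theta=\theta^\circ$ and $W_1=A_1U^\top$.
\end{setting}

Throughout this section $c$ and $C$ denote positive constants which depend only on $L,\ell_0,a,b,\fy,S$ and may change from line to line. The phrase ``for small $\eps$'' refers to a threshold with the same dependence. The symbols $o(1)$ and $\sim$ refer to $\eps\to0$ and are uniform in $\theta$. The sets $\cU_\eps$ are open cones, and $R(\lambda\theta)=\lambda R(\theta)$ for $\lambda>0$.

\begin{lemma}\label{lem:cone}
Assume Setting~\ref{set:cone}.
\begin{enumerate}[(i)]
\item If $\theta$ satisfies (a) and $1\le k\le L-2$, then $\Pi_k$ is invertible. With $u_{k,i}=-\beta_{k,i}/\alpha_{k,i}$, the $i$-th row of $\Pi_k^{-\top}$ is
\begin{equation}\label{eq:inverse}
\frac{(1,\,u_{k,3-i})}{|\alpha_{k,i}|(\kappa_{k,1}+\kappa_{k,2})}.
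\end{equation}
\item If $\theta$ is reduced and satisfies (a)--(c), then $\norm\theta\le C\eps^{-L-1/4}R(\theta)$.
\item For small $\eps$ the set $\cU_\eps$ is non-empty.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
The vector $(1,u_{k,3-i})$ is orthogonal to row $3-i$ of $\Pi_k$. By (a), its scalar product with row $i$ is $|\alpha_{k,i}|(\kappa_{k,1}+\kappa_{k,2})$. This proves (i).

For (ii) we may assume $R(\theta)=1$. Then $\norm{\Pi_k}\le C\eps^{-1}$ for $k\le L-1$, and \eqref{eq:inverse} gives $\norm{\Pi_k^{-1}}\le C\eps^{-k-5/4}$ for $k\le L-2$. Now use $A_k=\Pi_k\Pi_{k-1}^{-1}$ and $|v_i|=w_i/|\alpha_i|\le\eps^{-1}$.

For (iii) let $\Pi_k$ have the rows $(\eps^k,1)$ and $(\eps^k,-1)$ for $1\le k\le L-2$. Let $\Pi_{L-1}$ have the rows $(-\eps^{L-1},1)$, $(-\eps^{L-1},-1)$, $(3\eps^{L-1},-1)$, and let $W_L=(1,\frac13,-\frac19)$. The reduced vector with $A_k=\Pi_k\Pi_{k-1}^{-1}$ satisfies (a)--(c) for small $\eps$, and (d) follows from (ii).
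\end{proof}

\subsection{Zeros of the realization functions}

For $m\in\{1,2\}$ let $D^m$ be the pattern in which all neurons are active except neuron $3-m$ of the last hidden layer. Put $f_m=v_m\pi_m+v_3\pi_3\in\R^2$. For $y\in\R^2$ we then have $f_m\cdot y=W_LD^m_{L-1}W_{L-1}\cdots W_1Uy$. Define the linear map $J_m=J_m(\theta)\colon\R^2\to\R^\fd$ by
\[
J_my=\nabla_\theta(f_m\cdot y).
\]

\begin{lemma}\label{lem:zeros}
Assume Setting~\ref{set:cone}, let $\eps$ be small, and let $\theta\in\cU_\eps$ satisfy $R(\theta)=1$. Put $s=\sgn v_1$ and $\sigma=\sgn\alpha_1$. Then $f_m=\lambda_m(-t_m,1)^\top$ with numbers $\lambda_m,t_m$ that have the following properties.
\begin{enumerate}[(i)]
\item $\lambda_1=s\sigma(w_1+w_3)$, $\lambda_2=-s\sigma(w_2-w_3)$, and $\eps^{1/8}\le|\lambda_m|\le2$.
\item $\sigma t_2<0<\sigma t_1$, and $\Delta=|t_1|+|t_2|$ satisfies $\eps^{L-3/4}\le\Delta\le4\eps^{L-5/4}$.
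\item If $|t-t_m|\le\eps^L$, then $D(\theta^\circ,x(t))=D^m$, and all entries of the vectors $z_k(\theta^\circ,x(t))$, $k\le L-1$, have modulus at least $c\eps^{L+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Conditions (a) and (c) give (i) and
\[
\sigma t_1=\frac{w_1\kappa_1+w_3\kappa_3}{w_1+w_3}\in(\kappa_1,\kappa_3),\qquad
-\sigma t_2=\frac{w_2\kappa_2+w_3\kappa_3}{w_2-w_3}\in(\kappa_2,2\kappa_2+\kappa_3).
\]
Together with (b) this proves (ii).

For $i=1,2,3$ the function $\beta_i+\alpha_it$ is positive precisely when $\sigma t>\kappa_1$, $\sigma t<-\kappa_2$, and $\sigma t<\kappa_3$, respectively. We have $\sigma t_2<-\kappa_2<\kappa_1<\sigma t_1<\kappa_3$. By (b) and (c), each of the gaps
\[
\sigma t_1-\kappa_1=\frac{w_3(\kappa_3-\kappa_1)}{w_1+w_3},\qquad
\kappa_3-\sigma t_1=\frac{w_1(\kappa_3-\kappa_1)}{w_1+w_3},\qquad
-\kappa_2-\sigma t_2=\frac{w_3(\kappa_2+\kappa_3)}{w_2-w_3}
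\]
is at least $\eps^{1/8}\kappa_3/4\ge2\eps^L$. Now let $|t-t_m|\le\eps^L$. Then $|t|\le5\eps^{L-5/4}$, whereas $\kappa_{k,i}\ge\eps^{L-7/4}$ for $k\le L-2$. Hence all entries of the vectors $\Pi_k(1,t)^\top$, $1\le k\le L-1$, have modulus at least $\eps^{L+1}$, and only entry $3-m$ of the last vector is negative. Induction on $k$ gives $z_k(\theta^\circ,x(t))=\rho(t)\Pi_k(1,t)^\top$, and (iii) follows.
\end{proof}

\subsection{Invariance properties for steps with virtual inputs}

\begin{prop}\label{prop:ideal}
Assume Setting~\ref{set:cone}. There exists $K_1\ge1$ such that for small $\eps$ and every $\theta\in\cU_\eps$ with $R(\theta)=1$ there are $y_1,y_2\in\R^2$ with the following properties.
\begin{enumerate}[(i)]
\item $f_m\cdot y_m>0$ and $\norm{y_m}\le\eps^{-L}$ for $m\in\{1,2\}$.
\item Every $\vartheta$ within distance $\eps^{K_1}$ of $\theta^*=-J_1y_1-J_2y_2$ satisfies $\vartheta\in\cU_{\eps^2}$ and $R(\vartheta)\ge1$.
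\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
We use the notation of Lemma~\ref{lem:zeros}, and we mark the quantities belonging to $\theta^*$ with a star.

\emph{Step 1: Choice of the virtual inputs.} Put
\[
\delta=\eps^3,\qquad(g_1,g_2,g_3)=s\sigma\,(3,-2,1),\qquad T=\lambda_1g_1+\lambda_2g_2=3+2w_2+w_3\in[3,5].
\]
Define $y_i=(p_i,g_i)^\top$, where
\[
p_m=\frac{s\,\delta\,T}{|\lambda_m|\Delta}\quad(m=1,2),\qquad p_3=p_1+p_2.
\]
Then $y_3=y_1+y_2$, all $p_i$ have the sign $s$, and $c\eps^3\le|p_i|\Delta\le C\eps^{3-1/8}$. By (b) and Lemma~\ref{lem:zeros}(ii) we have $\kappa_i\le\eps^{-1/2}\Delta$. Therefore
\begin{equation}\label{eq:p}
|p_i|(\Delta+\kappa_i)=o(1),\qquad c\,\eps^{4-L+1/4}\le|p_i|\le C\eps^{4-L-3/8}.
\end{equation}
In particular, $\norm{y_m}\le\eps^{-L}$ and $f_m\cdot y_m=\lambda_m(g_m-p_mt_m)\sim\lambda_mg_m>0$. This proves (i).

Let $E=f_1y_1^\top+f_2y_2^\top$. Since $\lambda_1p_1=-\lambda_2p_2=\sigma\delta T/\Delta$ and $\sigma(t_1-t_2)=\Delta$, we obtain
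\[
-E=T\begin{pmatrix}\delta&\tau\\0&-1\end{pmatrix},\qquad\tau=\frac{\lambda_1g_1t_1+\lambda_2g_2t_2}{T}.
\]
The number $\tau$ is a convex combination of $t_1$ and $t_2$. Hence, for $k\ge0$,
\begin{equation}\label{eq:powers}
(-E)^k=T^k\begin{pmatrix}\delta^k&\tau_k\\0&(-1)^k\end{pmatrix},\qquad
\tau_k=\tau\,\frac{\delta^k-(-1)^k}{1+\delta},\qquad|\tau_k|\le\Delta.
\end{equation}

\emph{Step 2: Computation of $\theta^*$.} The vector $\theta^*$ is the negative gradient of
\[
F=f_1\cdot y_1+f_2\cdot y_2=\textstyle\sum_{i=1}^3v_i\,\pi_i\cdot y_i,
\]
with the $y_i$ held fixed. The function $F$ does not depend on the biases, and $\nabla_{W_1}F=(\nabla_{A_1}F)U^\top$. Thus $\theta^*$ is reduced and $A_k^*=-\nabla_{A_k}F$ for all $k$.

For $1\le k\le L-2$ we have $f_m^\top=(f_m^\top\Pi_k^{-1})A_k\Pi_{k-1}$, where the first factor equals $W_LD^m_{L-1}A_{L-1}\cdots A_{k+1}$ and does not depend on $A_k$. Hence $A_k^*=\Pi_k^{-\top}(-E)\Pi_{k-1}^\top$. The $i$-th row of $A_{L-1}^*$ is $-v_iy_i^\top\Pi_{L-2}^\top$. The products of these matrices telescope, and we arrive at
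\begin{equation}\label{eq:star}
\Pi_k^*=\Pi_k^{-\top}(-E)^k\quad(k\le L-2),\qquad
(\pi_i^*)^\top=-v_i\,y_i^\top(-E)^{L-2},\qquad v_i^*=-\pi_i\cdot y_i.
\end{equation}

\emph{Step 3: The layers $1\le k\le L-2$.} By \eqref{eq:inverse}, \eqref{eq:powers}, and \eqref{eq:star},
\[
(\beta_{k,i}^*,\alpha_{k,i}^*)=\frac{T^k}{|\alpha_{k,i}|(\kappa_{k,1}+\kappa_{k,2})}\,\bigl(\delta^k,\ \tau_k+(-1)^ku_{k,3-i}\bigr).
\]
Here $u_{k,1}u_{k,2}<0$, $|u_{k,i}|=\kappa_{k,i}$, and $|\tau_k|\le\Delta\le4\eps^{1/2}\kappa_{k,i}$ for $i=1,2$. It follows that $\beta_{k,i}^*>0$, that $\alpha_{k,1}^*\alpha_{k,2}^*<0$, and that $\kappa_{k,i}^*\sim\delta^k/\kappa_{k,3-i}$. With (b) we get
\begin{equation}\label{eq:front}
c\,\eps^{3/2}\le|\alpha_{k,i}^*|\le C\eps^{-1},\qquad c\,\eps^{2k+1/4}\le\kappa_{k,i}^*\le C\eps^{2k-1/4}.
\end{equation}

\emph{Step 4: The last hidden layer.} From \eqref{eq:p}, \eqref{eq:powers}, and \eqref{eq:star} we obtain
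\[
\beta_i^*=-(T\delta)^{L-2}v_ip_i,\qquad\alpha_i^*\sim-(-T)^{L-2}v_ig_i,\qquad v_i^*\sim-\alpha_ig_i.
\]
For $i=1,2,3$, the signs of $v_ip_i$ are $(+,+,-)$, those of $v_ig_i$ are $(\sigma,-\sigma,-\sigma)$, and those of $\alpha_ig_i$ are $(s,s,-s)$. Together with Step~3 this shows that $\theta^*$ satisfies (a). Next, $|v_i|=w_i/|\alpha_i|\in[\eps^{9/8},\eps^{-1}]$ and $\kappa_i^*\sim\delta^{L-2}|p_i|/|g_i|$. Thus \eqref{eq:p} and $|p_3|\ge|p_1|$ give
\begin{equation}\label{eq:last}
\begin{gathered}
c\,\eps^{9/8}\le|\alpha_i^*|\le C\eps^{-1},\qquad
c\,\eps^{2(L-1)+1/4}\le\kappa_i^*\le C\eps^{2(L-1)-3/8},\\
\kappa_3^*\ge(3-o(1))\kappa_1^*.
\end{gathered}
\end{equation}
Finally, $w_i^*\sim T^{L-2}g_i^2w_i$. For small $\eps$ this yields
\begin{equation}\label{eq:weights}
w_1^*\ge4w_2^*,\qquad w_2^*\ge4w_3^*,\qquad w_3^*\ge\tfrac1{10}\eps^{1/8}w_1^*,\qquad8\le R(\theta^*)^L\le C.
\end{equation}

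\emph{Step 5: Conclusion.} By \eqref{eq:front}--\eqref{eq:weights}, for small $\eps$ the vector $\theta^*$ satisfies every inequality in (b) and (c), with $\eps^2$ in place of $\eps$, with a factor of at least $5/4$ to spare. Lemma~\ref{lem:cone}(ii) gives $\norm{\theta^*}\le C\eps^{-2L-1/2}$, so the same is true of (d). The numbers $\alpha_{k,i},\beta_{k,i},v_i$ are fixed polynomials in the parameter vector, and at $\theta^*$ their moduli are at least $\eps^C$. If $K_1$ is a sufficiently large constant, they therefore change only by factors $1+o(1)$ on the ball of radius $\eps^{K_1}$ around $\theta^*$. The same then holds for $\kappa_{k,i}$, $w_i$, and $R$, while the norm changes by at most $1$. This proves (ii).
\end{proof}

\subsection{Invariance properties for SGD steps}

\begin{prop}\label{prop:step}
Assume Setting~\ref{set:cone}. There exists $K\ge1$ such that the following holds for small $\eps$, every $\theta\in\cU_\eps$, and $R=R(\theta)$.
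\begin{enumerate}[(i)]
\item Let $4\le M\le1/\eps$ and $\gamma\in(0,1]$ satisfy $\gamma R^{q-1}\ge\eps^{-K}$. Then there are $x_1,\dots,x_M\in S$ such that for all $x_j'\in[a,b]^{\ell_0}$ with $\norm{x_j'-x_j}\le\eps^K$ and all $y_j'\in[-\fy,\fy]$ the vector $\theta^+=\theta-\frac\gamma M\sum_{j=1}^MG(\theta,x_j',y_j')$ satisfies
\[
\theta^+\in\cU_{\eps^2}\qquad\text{and}\qquad R(\theta^+)\ge\gamma\,\eps^KR^q.
\]
\item If $R\ge\eps^{-K}$, then there is $x\in S$ such that $|\cN^\theta(x')|\ge\eps^KR^L+\fy$ for all $x'\in[a,b]^{\ell_0}$ with $\norm{x'-x}\le\eps^K$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $\vartheta=\theta/R$, so that $\norm\vartheta\le\eps^{-L-1}$. Let $f_m$, $\lambda_m$, $t_m$, $J_m$, and $y_m=(p_m,g_m)^\top$ be the objects of Lemma~\ref{lem:zeros} and Proposition~\ref{prop:ideal} for $\vartheta$. Let $\eta=\eps^{K_2}$ and $K=3(q-1)K_2$, where $K_2$ is a large constant. The constants $C$ below do not depend on $K_2$.

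Consider the functions $\varphi_m(t)=\lambda_m\rho(t)^2(t-t_m)(1,t)^\top$. Since $H_{D^m}(\cdot,x(t))=\rho(t)\,f_m\cdot(1,t)^\top$, they satisfy
\begin{equation}\label{eq:phi}
(H_{D^m}\nabla_\theta H_{D^m})(\vartheta,x(t))=J_m\varphi_m(t).
\end{equation}
At the point $t_m$ we have
\[
\varphi_m=0,\qquad\varphi_m'=\lambda_m\rho^2(1,t_m)^\top,\qquad
\varphi_m''=2\lambda_m(\rho^2)'(1,t_m)^\top+2\lambda_m\rho^2(0,1)^\top.
\]
Expand $y_m=p_m(1,t_m)^\top+(g_m-p_mt_m)(0,1)^\top$ in the basis $\varphi_m'(t_m),\varphi_m''(t_m)$. The second coefficient is $(f_m\cdot y_m)/(2\lambda_m^2\rho(t_m)^2)$, which is positive. Hence there are real numbers $d_m,\zeta_m$ with
\[
y_m=2d_m\varphi_m'(t_m)+\zeta_m^2\varphi_m''(t_m),\qquad|d_m|+|\zeta_m|\le\eps^{-C}.
\]
For large $K_2$ the points $t_m^\pm=t_m\pm\eta\zeta_m+\eta^2d_m$ lie within $\eps^L$ of $t_m$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
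\norm{\varphi_m(t_m^+)+\varphi_m(t_m^-)-\eta^2y_m}\le\eps^{-C}\eta^3.
\end{equation}
Let $x_1,\dots,x_4$ be the points $x(t_1^\pm)$ and $x(t_2^\pm)$, and let $x_j=x(t_1)$ for $j>4$.

The hypotheses of (i) imply $R^{-1}\le\eta^3$ and $\norm{x_j'-x_j}\le\eta^3$. Suppose that $x_j=x(t)$ with $t\in\{t_m,t_m^+,t_m^-\}$. By Lemma~\ref{lem:lead}(ii), the vectors $R^{-k}z_k(\theta,x_j')$ and $z_k(\vartheta^\circ,x_j)$ differ by at most $\eps^{-C}\eta^3$. For large $K_2$, Lemma~\ref{lem:zeros}(iii) thus shows that $D(\theta,x_j')=D^m$. Lemma~\ref{lem:lead}(iii) and \eqref{eq:phi} now give
\[
\norm{R^{-q}G(\theta,x_j',y_j')-2J_m\varphi_m(t)}\le\eps^{-C}\eta^3.
\]
We sum over $j$ and use \eqref{eq:taylor}, $\varphi_1(t_1)=0$, $\norm{J_m}\le\eps^{-C}$, and $M\le1/\eps$. The result is
\[
\Bigl\lVert\frac{M}{2\gamma\eta^2R^q}\,\theta^++J_1y_1+J_2y_2\Bigr\rVert
\le\frac{M\norm\vartheta}{2\gamma\eta^2R^{q-1}}+\eps^{-C}\eta.
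\]
Since $\gamma R^{q-1}\ge\eta^{-3}$, the right-hand side is at most $\eps^{K_1}$ for large $K_2$. Proposition~\ref{prop:ideal}(ii) and the cone property give $\theta^+\in\cU_{\eps^2}$ and $R(\theta^+)\ge2\gamma\eta^2R^q/M\ge\gamma\eps^KR^q$. This proves (i).

For (ii) take $x=x(t_1+\eps^L)$. By Lemma~\ref{lem:zeros} we have $|\cN^{\vartheta^\circ}(x)|=\rho(t_1+\eps^L)|\lambda_1|\eps^L\ge c\eps^L$. Lemma~\ref{lem:lead}(ii) with $k=L$ yields $R^{-L}|\cN^\theta(x')|\ge c\eps^L-\eps^{K-C}$. For large $K_2$ this exceeds $\eps^K+\fy R^{-L}$.
\end{proof}

\section{Divergence analysis for SGD processes}\label{sec:div}

We now iterate Proposition~\ref{prop:step}. Theorem~\ref{thm:lower} gives a lower bound for deterministic initial values and arbitrary learning rates, from which Theorem~\ref{thm:sharp} and Theorem~\ref{thm:main}(i) follow. Subsection~\ref{ssec:path} is independent of Section~\ref{sec:cones}.

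\subsection{Lower estimates for deterministic initial values}

\begin{setting}\label{set:div}
Assume Setting~\ref{set:sgd} and \eqref{eq:wide}. Let $\fM,\nu\in[1,\infty)$, assume $4\le M_n\le\fM(3/2)^n$ for all $n$, and let $S\subseteq[a,b]^{\ell_0}$ be a line segment of positive length such that
\begin{equation}\label{eq:ball}
\P(\norm{X-x}\le r)\ge r^\nu\qquad\text{for all }x\in S,\ r\in(0,\tfrac12].
\end{equation}
For $n\in\N$ let
\[
\Gamma_n=\max_{0\le m<n}\Bigl[\frac{|\log\gamma_m|}{(q-1)q^m}+\sum_{j=0}^{m-1}\frac{|\log\gamma_j|}{q^{j+1}}\Bigr].
\]
\end{setting}

If $X$ has a density which is bounded away from zero on a ball, then \eqref{eq:ball} holds for any compact segment in the interior of that ball and all large $\nu$. The weights in the bracket add up to $1/(q-1)$, and we have
\begin{equation}\label{eq:Gamma}
\sum_{j<n}\frac{|\log\gamma_j|}{q^{j+1}}\le\Gamma_n\le\min\Bigl\{\max_{j<n}\frac{|\log\gamma_j|}{q-1},\ \sum_{j<n}\frac{|\log\gamma_j|}{q^j}\Bigr\}.
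\end{equation}

\begin{theorem}\label{thm:lower}
Assume Setting~\ref{set:div}. There exist a non-empty open cone $\cV\subseteq\R^\fd\setminus\{0\}$ and a constant $C$, both independent of the learning rates, such that for all $n\in\N$ and all $\theta\in\cV$ with $\log\norm\theta\ge\Gamma_n+C$
\[
\log\E_\theta[\cL(\Theta_n)]\ge2Lq^n(\log\norm\theta-\Gamma_n-C).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first treat the architecture of Setting~\ref{set:cone}. Fix $\eps_0\le\frac12$ so small that the results of Section~\ref{sec:cones} hold for all $\eps\le\eps_0$ and that the numbers $\eps_j=\eps_0^{2^j}$ satisfy $M_j\le1/\eps_j$. Put $\cV=\cU_{\eps_0}$ and $B=K|\log\eps_0|$. For $\theta\in\cV$ define
\[
c_j=|\log\gamma_j|+2^jB,\qquad r_0=\log R(\theta),\qquad r_{j+1}=qr_j-c_j.
\]
Then $q^{-m}r_m=r_0-\sum_{j<m}q^{-j-1}c_j$. Condition (d) gives $r_0\ge\log\norm\theta-(L+1)|\log\eps_0|$. For large $C$ the hypothesis on $\theta$ thus implies $r_0\ge\Gamma_n+2B$. Since $q\ge3$, we have $\sum_{j\ge0}q^{-j-1}2^j\le1$. Hence, for $m<n$,
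\begin{equation}\label{eq:r}
q^{-m}\Bigl(r_m-\frac{c_m}{q-1}\Bigr)\ge r_0-\Gamma_n-2B\ge0,\qquad q^{-n}r_n\ge r_0-\Gamma_n-B\ge B.
\end{equation}

Let $\mathcal A_m=\{\vartheta\in\cU_{\eps_m}\colon\log R(\vartheta)\ge r_m\}$, so that $\theta\in\mathcal A_0$. For $m<n$ and $\vartheta\in\mathcal A_m$, the first part of \eqref{eq:r} gives $\gamma_mR(\vartheta)^{q-1}\ge\eps_m^{-K}$. By Proposition~\ref{prop:step}(i) and \eqref{eq:ball}, step $m$ therefore carries $\vartheta$ into $\mathcal A_{m+1}$ with probability at least $\eps_m^{\nu KM_m}\ge\exp(-\nu B\fM3^m)$. The Markov property shows that $\Theta_n\in\mathcal A_n$ with probability at least $\exp(-\nu B\fM3^n)$.

The second part of \eqref{eq:r} gives $R\ge\eps_n^{-K}$ on $\mathcal A_n$. By Proposition~\ref{prop:step}(ii) and \eqref{eq:ball} we thus have $\cL\ge\eps_n^{(2+\nu)K}e^{2Lr_n}$ on $\mathcal A_n$. Altogether,
\[
\log\E_\theta[\cL(\Theta_n)]\ge2Lq^n(r_0-\Gamma_n-B)-(2+\nu)B2^n-\nu B\fM3^n.
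\]
As $q\ge3$, this is the assertion.

For a general architecture satisfying \eqref{eq:wide}, keep the first three neurons of the last hidden layer and the first two neurons of every other hidden layer. Let $\hat\theta$ be the parameter vector of this subnetwork. Let $\cV$ consist of all $\theta$ with $\hat\theta\in\cU_{\eps_0}$ and $\norm\theta<2\norm{\hat\theta}$ such that
\begin{itemize}
\item every further neuron of the first hidden layer has a negative preactivation on $[a,b]^{\ell_0}$, and
\item every further neuron of a later hidden layer has negative incoming weights and a negative bias.
\end{itemize}
This is a non-empty open cone. The further neurons are inactive at every input, so SGD never changes their incoming or outgoing parameters. Consequently $(\hat\Theta_n)$ is the SGD process of the subnetwork and has the same risk as $(\Theta_n)$. The first part of the proof applies to it.
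\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For a constant label, \cite[Theorem~5.11 and Proposition~3.1(ii)]{HJPRS} provide a constant $c>0$, depending only on the architecture, the cube, and the label, such that \eqref{eq:small} and $\sum_n\gamma_n=\infty$ imply $\E[\cL(\Theta_n)]\to0$. This gives (i). For (ii) let $\theta\in\cV$ satisfy $r/2<\norm\theta<r$. By \eqref{eq:Gamma} we have
\[
\log\norm\theta-\Gamma_n\ge\frac{\log(\gamma r^{2L-2})}{2L-2}-\log2
\]
for all $n$. If $\gamma r^{2L-2}$ is large enough, the right-hand side exceeds the constant of Theorem~\ref{thm:lower} by at least $1$, and (ii) follows.
\end{proof}

\subsection{Lower estimates for Gaussian initial values}

\begin{cor}\label{cor:gauss}
Assume Setting~\ref{set:div} and let $\Theta_0$ be Gaussian.
\begin{enumerate}[(i)]
\item There exists $C$ such that for all $n\in\N$ with $n\log q\ge2\Gamma_n+C$
\[
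\log\E[\cL(\Theta_n)]\ge Lq^n(n\log q-2\Gamma_n-C).
\]
\item If $\sum_nq^{-n}|\log\gamma_n|<\infty$, then there exists $C\ge1$ such that \eqref{eq:main} holds for all $n\ge C$.
\item If $(\gamma_n)$ is non-increasing and $\sum_n\gamma_n=\infty$, then $\limsup_{n\to\infty}\E[\cL(\Theta_n)]=\infty$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Choose a closed ball $\mathcal B\subseteq\cV$ of positive radius on which $\norm\theta\ge1$. The form of the Gaussian density gives $\P(\Theta_0\in q^{n/2}\mathcal B)\ge\exp(-Cq^n)$. Conditioning on $\Theta_0$ and applying Theorem~\ref{thm:lower} on this event proves (i).

In the situation of (ii), the sequence $(\Gamma_n)$ is bounded by \eqref{eq:Gamma}. The claim thus follows from (i) and Proposition~\ref{prop:upper}. In the situation of (iii), we have $\gamma_n\ge n^{-2}$ for infinitely many $n$. For these $n$, monotonicity and \eqref{eq:Gamma} give $\Gamma_n\le\log n$, and (i) applies once $n$ is large.
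\end{proof}

Item (ii) contains Theorem~\ref{thm:main}(i).

\subsection{Pathwise divergence for shallow ANNs}\label{ssec:path}

The probabilities of the events used above tend to zero as $n\to\infty$. The next example shows that, without \eqref{eq:small}, the risk itself can diverge with positive probability.

\begin{prop}\label{prop:path}
Assume Setting~\ref{set:sgd} with $L=2$, $\ell_0=1$, $\P(X=2)=\P(X=-2)=\frac12$, $Y=0$, $M_n=M$, and $\gamma_n=\gamma$, and let $\Theta_0$ be Gaussian. Then $\P(\lim_{n\to\infty}\cL(\Theta_n)=\infty)>0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
By making further neurons inactive we may assume $\ell_1=1$. Let $z\ge\tilde z$ be the two preactivations at the inputs $\pm2$, let $v=W_2$, and put $r=\min\{z,|v|\}$. For a large $r_0$, depending on $\gamma$ and $M$, consider the non-empty open set
\[
\mathcal W=\bigl\{\theta\colon\tilde z<0,\ r>r_0,\ \max\{z,|\tilde z|,|v|,|\fb_2|\}<r^{3/2}\bigr\}.
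\]
On $\mathcal W$ the output at the active input is $vz+\fb_2=vz(1+O(r^{-1/2}))$, so $\cL\ge r^4/4$.

Let $\mu$ be the fraction of a batch which falls on the active input. If $\mu=0$, the step only multiplies $\fb_2$ by $1-2\gamma\in[-1,1]$. Suppose that $\mu\ge1/M$. The vectors $(1,\pm2)$ have squared norm $5$ and scalar product $-3$. Up to factors $1+O(r^{-1/2})$, the step therefore replaces $z$, $\tilde z$, and $v$ by
\[
-10\gamma\mu v^2z,\qquad6\gamma\mu v^2z,\qquad\text{and}\qquad-2\gamma\mu vz^2,
\]
and the new bias is $O(|v|z)$. Thus the two inputs exchange their roles. The new value $r'$ of $r$ is at least $c|v|zr\ge cr^3$, and all four new quantities have modulus at most $Cr'r^{1/2}$. For large $r_0$ the new parameter vector hence lies in $\mathcal W$, and $r'\ge2r$.

So the process never leaves $\mathcal W$. In each step the case $\mu>0$ has conditional probability at least $\frac12$, and almost surely it occurs infinitely often. Hence $\cL(\Theta_n)\to\infty$ almost surely on $\{\Theta_0\in\mathcal W\}$.
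\end{proof}

\section{SGD processes in the training of narrow ANNs}\label{sec:narrow}

In this section we show that \eqref{eq:wide} is necessary for the rate in \eqref{eq:main}. Lemma~\ref{lem:death} states that in a narrower network the leading order dynamics reach zero within three steps, whatever the batches are. Theorem~\ref{thm:narrow} turns this into a smaller growth exponent for SGD.

\subsection{Vanishing of the leading order dynamics}

Call a pattern $D$ \emph{compatible} with $(\theta,x)$ if $D_kz_k(\theta^\circ,x)=h_k(\theta^\circ,x)$ for all $k$. This leaves the pattern free at vanishing preactivations. A \emph{limit step} leads from $\theta$ to a vector
\[
\theta'=-\textstyle\sum_{m=1}^Mc_m(H_{D^{(m)}}\nabla_\theta H_{D^{(m)}})(\theta,x_m),
\]
where $M\in\N$, $c_m\ge0$, $x_m\in[a,b]^{\ell_0}$, and $D^{(m)}$ is compatible with $(\theta,x_m)$. We then have $(\theta')^\circ=\theta'$.

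\begin{lemma}\label{lem:death}
Assume Setting~\ref{set:sgd}, let $L\ge3$ or $a\ge0$, and let $\theta\to\theta'\to\theta''\to\theta'''$ be limit steps. If \eqref{eq:wide} fails, or if the first step has $M=1$, then $\theta'''=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:death}]
Inequalities between vectors or matrices are meant entrywise. The hypothesis ensures that $h_{L-2}\ge0$ for all parameters and inputs. For a limit step from $\theta$ write $v=W_L$ and $N_m=\cN^{\theta^\circ}(x_m)$, and let $\chi_{m,i}$ be the diagonal entries of $D^{(m)}_{L-1}$. The new output weights and the rows $\omega_i'$ of $W_{L-1}'$ are
\begin{equation}\label{eq:limit}
v'=-\textstyle\sum_mc_mN_m\,h_{L-1}(\theta^\circ,x_m)^\top,\qquad
\omega_i'=-v_i\sum_mc_m\chi_{m,i}N_m\,h_{L-2}(\theta^\circ,x_m)^\top.
\end{equation}
Call the step \emph{fatal} if $v_i\chi_{m,i}N_m\ge0$ for all $m$ and $i$. After a fatal step we have $W_{L-1}'\le0$, so the realization function vanishes on the cube and the next limit step leads to $0$. It thus suffices to prove that the second step is fatal.

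Suppose first that the numbers $N_m$ of the first step are all non-negative or all non-positive. By \eqref{eq:limit} the same is true of the entries of $v'$. Then $v_i'\cN^{\theta'}(x)\ge0$ for all $i$ and $x$, and the second step is fatal. This covers the case $M=1$. It also covers a hidden layer of width one, since $\cN^{\theta^\circ}$ is then a constant multiple of the activation of that layer. Finally, it covers the case $\ell_{L-1}=2$ with $v_1v_2\ge0$.

It remains to treat $\ell_{L-1}=2$ with, say, $v_1>0>v_2$. If only the first neuron is on in the pattern, then $N_m\ge0$. If only the second is on, then $N_m\le0$. Hence $(\chi_{m,1}-\chi_{m,2})N_m\ge0$, and \eqref{eq:limit} gives $\omega_1'/v_1+\omega_2'/|v_2|\le0$. Under $\theta'$, a strictly positive preactivation of one of the two neurons therefore forces a strictly negative preactivation of the other. At every input with $\cN^{\theta'}(x)\ne0$, a compatible pattern thus has exactly one neuron $i$ on in this layer, and $\cN^{\theta'}(x)$ has the sign of $v_i'$. Again the second step is fatal.
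\end{proof}

\subsection{Upper estimates for the expected risk of narrow ANNs}

\begin{theorem}\label{thm:narrow}
Assume Setting~\ref{set:sgd}, let $L\ge3$ or $a\ge0$, let $\fM=\sup_nM_n$ be finite, and let $\Theta_0$ be Gaussian. If \eqref{eq:wide} fails or if $\fM=1$, then there exist $p\in(1,q)$ and $C$ such that $\E[\cL(\Theta_n)]\le\exp(Cp^n)$ for all $n$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
For $r\ge0$ let $\psi(r)$ be the supremum of $\norm{\theta_3}$ over all sequences $\theta_0,\dots,\theta_3$ with $\norm{\theta_0}\le r$ which arise from three steps of the form \eqref{eq:sgd}. Here we allow all data in $[a,b]^{\ell_0}\times[-\fy,\fy]$, all learning rates in $[0,1]$, and all batch sizes up to $\fM$. The function $\psi$ is finite and non-decreasing.

We claim that $\psi(r)=o(r^{q^3})$ as $r\to\infty$. Let $r_i\to\infty$, and let $\theta_0^i,\dots,\theta_3^i$ be such sequences with $\norm{\theta_0^i}\le r_i$. By Lemma~\ref{lem:lead}(i) the vectors $\vartheta_j^i=r_i^{-q^j}\theta_j^i$ are bounded. From any subsequence we can extract a further one along which the batch sizes and the patterns at the samples are constant, the data and the learning rates converge, and $\vartheta_j^i\to\vartheta_j$ for all $j$. Apply Lemma~\ref{lem:lead} with $R=r_i^{q^j}$. Item (ii) shows that the patterns in step $j$ are compatible with $\vartheta_j$ and the limiting inputs. Item (iii) then shows that a limit step leads from $\vartheta_j$ to $\vartheta_{j+1}$. Hence $\vartheta_3=0$ by Lemma~\ref{lem:death}, which proves the claim.

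The map $G$ is semialgebraic, and so is $\psi$ by the Tarski--Seidenberg theorem. A semialgebraic function of one variable either vanishes for large $r$ or is asymptotic to $cr^\varrho$ with $c\ne0$ and $\varrho\in\mathbb Q$; see \cite{BCR,DM}. The claim thus provides $\varrho\in[2,q^3)$ such that $\psi(r)\le C(1+r)^\varrho$ for all $r\ge0$.

For large $C_0$, the variables $Z_n=C_0(1+\norm{\Theta_n})$ consequently satisfy $Z_{n+3}\le Z_n^\varrho$, in addition to $Z_{n+1}\le Z_n^q$ and $\cL(\Theta_n)\le Z_n^{2L}$. It follows that $\cL(\Theta_n)\le Z_0^{2Lq^2\varrho^{n/3}}$. By \eqref{eq:moments} we obtain $\E[\cL(\Theta_n)]\le\exp(C(n+1)\varrho^{n/3})$, and the assertion holds for every $p\in(\varrho^{1/3},q)$.
\end{proof}

\end{document}
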